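# The Exact Value of an Expert with Spatially Varying Reliability in High-Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for human–AI collaborative Bayesian optimization (BO) mostly show that bad advice does no harm. We determine how much advice can help, in a high-dimensional Gaussian process model. The objective on the unit ball of $\mathbb R^d$ is $f=g+\omega\pi$. The residual $g$ and the expert's utility $\pi$ are independent Gaussian processes with entire dot-product kernels, and $\pi$ is fully known. The trust map $\omega$ is unknown, takes finitely many known levels, and attains its largest magnitude on at least a $d^{-o(1)}$ fraction of the ball. With $d\ll T\ll d^2$ noisy evaluations and unlimited computation, the best attainable value is $(V+o(1))\sqrt d$, where $V$ is given by a variational formula. It depends on $\omega$ only through $\max|\omega|$.

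For constant trust and a common kernel satisfying an explicit non-concavity condition, the formula has a phase transition. Below a positive critical correlation, the expert adds nothing at leading order. Above it, an imperfect expert and the optimizer together beat each alone. For the exponential kernel with inverse squared lengthscale $\beta\to\infty$, the critical correlation is asymptotic to $\sqrt{e/\log\beta}$.

## 1 Introduction

Experts are right in some parts of a design space and wrong in others. Anonymous (2027) model this with a surrogate of the form $g+\omega\cdot(\text{expert feature})$, in which the trust $\omega(x)$ depends on the input. Their regret analysis, like most in this area, aims to match the rate of standard BO.

Such a guarantee is also met by ignoring the expert, so it leaves the motivating questions open. How much better can the outcome be with an expert? How reliable must the expert be? What does it cost not to know where the expert is reliable?

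Answering them requires a bound on every policy and a policy that attains it. We obtain both in high dimension, where the budget is far too small to explore the domain. The difficulty is that the two sources of information behave differently. The expert's utility can be searched globally at no cost in evaluations, whereas the residual is learned only locally.

**Our contributions.** Under Assumptions 1 and 2 below, for budgets $d\ll T\ll d^2$:

1. We give an exact leading-order formula for the best value that a computationally unrestricted policy can attain with a fully elicited expert.
2. We show that this value is attainable without knowing the trust map. It equals the value of an expert who is everywhere as reliable as in their best region.
3. For constant trust and a common kernel meeting the conditions of Theorem 4.2, we prove that there is a critical reliability strictly between 0 and 1. We find its asymptotics for the exponential kernel.

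## 2 Background and related work

### 2.1 Human knowledge-augmented Bayesian optimization

Hvarfner et al. (2022), Mikkola et al. (2023), Adachi et al. (2024) and Xu et al. (2024) prove robustness to poor auxiliary information. Kandasamy et al. (2016) and Xu et al. (2020) prove improved upper bounds when the auxiliary function is uniformly close to the objective. Haltia et al. (2026) study spatially varying reliability empirically. We know of no earlier exact value for a partially reliable expert in this setting.

### 2.2 Gaussian processes in high dimension

A Gaussian process with kernel $\xi(x\cdot x')$ on the sphere is a spherical spin glass. Its maximum is given by the zero-temperature Parisi formula (Chen & Sen, 2017; Jagannath & Tobasco, 2017). Incremental algorithms reach a value ALG that can be smaller (Subag, 2021; El Alaoui et al., 2021). Huang & Sellke (2021) show, for even models, that Lipschitz algorithms cannot exceed it. Benning & Döring (2026) analyze gradient span algorithms, and Huang et al. (2026) relate Lipschitz algorithms for projection pursuit to stochastic control.

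These results do not cover a policy that searches one component of the objective exhaustively. Our formula reduces to ALG when there is no expert and to the Parisi formula when the expert is perfect. Our subject is the range between the two.

We borrow the decomposition into orthogonal steps and its uniform concentration from Subag (2018) and Huang & Sellke (2023). The chaos argument in Lemma A.1(ii) is adapted from Eldan (2020a). Decorrelation by a weak Gaussian observation comes from Eldan (2020b) and El Alaoui & Montanari (2022).

## 3 Problem formulation

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $g$ and $\pi$ be independent centered Gaussian processes with kernels $\xi_0(x\cdot x')$ and $\xi_\pi(x\cdot x')$. The objective is

$$f(x)=g(x)+\omega(x)\pi(x).$$

The expert is informative where $\omega>0$, irrelevant where $\omega=0$, and misleading where $\omega<0$.

A policy is any measurable, possibly randomized rule. It selects $x_1,\dots,x_T\in\mathcal X$ adaptively, observes each $f(x_t)$ with independent $\mathcal N(0,\sigma_\epsilon^2)$ noise, and outputs $\hat x\in\mathcal X$. The kernels and the fixed noise level $\sigma_\epsilon\ge0$ are known.

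**Access to the expert.** The policy knows $\pi$. This is the limit of unlimited Bradley–Terry comparisons, which determine the utility up to an additive constant.

**Notation.** Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C$ do not depend on $d$. A symmetric matrix $M$ has positive and negative parts $M_\pm\succeq0$ and Frobenius norm $\|M\|_F$.

## 4 Methodology

### 4.1 The value of collaboration

First suppose that the trust is constant, so that $A=\omega\pi$ is a known process with kernel $\xi_A$. Define

$$\mathcal G(a,b,v)=\frac12\inf_L\Big\{vL(a)+\int_a^b\Big(\xi_A''(q)L(q)+\frac1{L(q)}\Big)dq\Big\},\tag{1}$$

where $L$ ranges over positive, concave, non-increasing functions on $[a,b]$. This is the gain, in units of $\sqrt d$, from one exhaustive search that moves from squared radius $a$ to squared radius $b$. The search uses $A$ together with a measured gradient of variance $v$ per coordinate.

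A *schedule* consists of $0=q_0\le\dots\le q_k=1$ and $v_0,\dots,v_{k-1}\ge0$ such that

$$v_0+\dots+v_j\le B_j:=\xi_A'(0)+\xi_0'(q_j)\qquad(0\le j<k).\tag{2}$$

Define

$$V(\xi_A,\xi_0)=\sup_{\text{schedules}}\ \sum_{j<k}\mathcal G(q_j,q_{j+1},v_j).\tag{3}$$

Long steps exploit the expert's global knowledge. By (2), they also delay the information that evaluations provide.

### 4.2 A policy for unknown input-dependent trust

Suppose that $\omega$ takes values in a finite set $\Omega$. At a point where $|\pi|$ is of order $\sqrt d$, one evaluation and a coarse guess of $g$ reveal the local trust. This allows $\nabla g$ to be measured however irregular $\omega$ is. Appendix A.3 specifies each step of the resulting policy.

> **Algorithm 1** Collaborative search
>
> For each level $c\in\Omega$, set $A=c\pi$ and $m_0=0$, and choose a nearly optimal schedule.
>
> - For $j=0,\dots,k-1$:
>   1. Estimate $\nabla g(m_j)$ from $O(d)$ evaluations, decoding the trust at each one.
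>   2. Extract from the gradients measured so far a fresh vector $w_j$ of variance $v_j$.
>   3. Set $m_{j+1}=m_j+\Delta$, where $\Delta$ maximizes $A(m_j+\Delta)-\nabla A(m_j)\cdot\Delta+w_j\cdot\Delta$ among orthogonal steps of squared length $q_{j+1}-q_j$.
> - Evaluate $d$ small random perturbations of $m_k$.
>
> Return the point with the largest observation.

### 4.3 Theoretical analysis

**Assumption 1 (Kernels).** *The functions $\xi_0$ and $\xi_\pi$ are fixed entire functions of the form $\sum_{p\ge1}c_pr^p$ with $c_p\ge0$, and $\xi_\pi$ is not linear.*

**Assumption 2 (Trust map).** *For each $d$, $\omega$ is a deterministic measurable map into a fixed, known finite set $\Omega\subset\mathbb R$. For a constant $\omega_*$, we have $|\omega|\le\omega_*$ everywhere, with equality on at least a $d^{-o(1)}$ fraction of the volume of $\mathcal X$.*

**Theorem 4.1.** *Under Assumptions 1 and 2, let $V=V(\omega_*^2\xi_\pi,\xi_0)$ and $\varepsilon>0$.*

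*(a) If $T=o(d^2)$, every sequence of policies, even if told $\omega$, satisfies*
$$\mathbb P\big(f(\hat x)>(V+\varepsilon)\sqrt d\big)\to0.$$

*(b) There are a constant $C$ and a policy that uses at most $Cd$ evaluations, knows neither $\omega$ nor $\omega_*$, and satisfies*
$$\liminf\ \mathbb P\big(f(\hat x)\ge(V-\varepsilon)\sqrt d\big)\ge1-\varepsilon.$$

The proof is in Appendices A.1–A.3. The theorem places no condition on the shape of the reliable region, and the average reliability plays no role.

To isolate the effect of reliability, we now hold the law of $f$ fixed. Let $g$ and $\pi$ have the same kernel $\xi$, and let $f=\sqrt{1-\rho^2}\,g+\rho\pi$ with $\rho\in[0,1]$. Then $\rho$ is the correlation between expert and objective, and the optimal value is $V(\rho):=V(\rho^2\xi,(1-\rho^2)\xi)$.

Let OPT be the limit of $\max f/\sqrt d$. The expert's favourite point has normalized value $\rho\,\mathrm{OPT}$. When $\xi''(0)>0$ and $\xi''(1)>\xi'(1)$, let $q_*\in[0,1)$ be the least root of $q\xi''(q)=\xi'(q)$, and put

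$$\ell_*(q)=\xi''(\max\{q,q_*\})^{-1/2},\qquad \mathrm{ALG}=\int_0^1\frac{dq}{\ell_*(q)}.$$

**Theorem 4.2.** *Suppose that $\xi$ satisfies Assumption 1, that $\xi''(0)>0$ and $\xi''(1)>\xi'(1)$, and that $\ell_*$ is not concave. Then there is $\rho_c$ with*

$$0<\Big(\frac{\xi''(q_*)}{\xi''(1)}\Big)^{1/4}\le\rho_c\le\frac{\mathrm{ALG}}{\mathrm{OPT}}<1$$

*such that*

$$V(\rho)=\mathrm{ALG}\ \text{ for }0\le\rho<\rho_c,\qquad V(\rho)>\max\{\mathrm{ALG},\rho\,\mathrm{OPT}\}\ \text{ for }\rho_c<\rho<1.$$

The proof is in Appendix A.4. Below $\rho_c$, no way of using the expert raises the leading-order value. Above $\rho_c$, the expert and $O(d)$ evaluations achieve a value that $o(d^2)$ evaluations alone cannot.

Now consider $\xi(r)=e^{\beta(r-1)}-e^{-\beta}$. On the unit sphere, up to an additive constant, this is the squared exponential kernel with lengthscale $\beta^{-1/2}$.

**Theorem 4.3.** *For this kernel and $\beta>1$, Theorem 4.2 applies with $\mathrm{ALG}=2-e^{(1-\beta)/2}$ and $\rho_c\ge e^{-(\beta-1)/4}$. Moreover,*

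$$\lim_{\beta\to\infty}\rho_c^2\log\beta=e.$$

The proof is in Appendix A.5.

## 5 Examples

**A specialist.** Suppose that $\omega=1$ on an unknown 1% of the domain and $\omega=0$ elsewhere. By Theorem 4.1, the optimal value is the same as for $\omega\equiv1$. This also holds if $\omega=+1$ on half of the domain and $-1$ on the rest, although the average trust is then zero.

**A good ranker who does not help.** Take $\beta=2$ and $\rho=0.77<e^{-1/4}$. The expert's utility orders any fixed pair correctly with probability about 0.78. Nevertheless $V(\rho)=V(0)$.

**The range $T=o(d^2)$ cannot be extended.** Take $\xi_0=r^2$, $\xi_\pi=r^3/3$, $\omega\equiv1$ and $\sigma_\epsilon=0$. For $\xi=\xi_0+\xi_\pi$, the function $\ell_*=(2+2q)^{-1/2}$ is not concave, and Lemma A.3 gives $V\le\mathrm{ALG}<\mathrm{OPT}$. Yet $d(d+1)/2$ evaluations determine $g$, and so achieve OPT.

## 6 Conclusion

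In this model, an expert's value is set by their best reliability on a region of non-negligible volume. The region can be found at no leading-order cost, but an expert who is too weak may add nothing.

The results concern the best value found, at leading order. A subcritical expert may still help at budgets of order $d$ or less. We assume complete elicitation and finitely many trust levels, and Algorithm 1 is not computationally efficient.

## A Proofs

### A.1 Preliminaries

A process with kernel $\sum c_pr^p$ can be written as $\langle\Gamma,\Phi(x)\rangle$, where $\Phi(x)=\bigoplus_p\sqrt{c_p}\,x^{\otimes p}$ and $\Gamma$ has independent standard Gaussian entries.

On any fixed ball, the process, its gradient and the operator norm of its Hessian are uniformly at most $C\sqrt d$. This holds with probability $1-e^{-cd}$ and in $L^2$ (Huang & Sellke, 2023, Proposition 2.12, and Gaussian concentration). For the terms of degree above $P$, the constant $C$ tends to zero as $P\to\infty$. We call these the *regularity bounds*.

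We use the Parisi formula in the following form (Chen & Sen, 2017; see Huang & Sellke, 2023, Theorem 2.1 and Lemma 2.2). The maximum of $A/\sqrt d$ over the unit sphere converges to $\mathcal G(0,1,\xi_A'(0))$, and the infimum defining this value is attained when $\xi_A\ne0$.

Put $R_m(\Delta)=A(m+\Delta)-A(m)-\nabla A(m)\cdot\Delta$. For fixed $m$ with $|m|^2=a$, its kernel on $m^\perp$ is $\xi_A(a+r)-\xi_A(a)-\xi_A'(a)r$, where $r=\Delta\cdot\Delta'$. Rescaling the Parisi formula gives, for independent $w\sim\mathcal N(0,vI)$,

$$d^{-1/2}\,\mathbb E\max_{\Delta\perp m,\ |\Delta|^2=b-a}\big[R_m(\Delta)+w\cdot\Delta\big]\to\mathcal G(a,b,v).\tag{4}$$

By the regularity bounds, $\mathcal G$ is locally Lipschitz in $(\sqrt a,\sqrt{b-a},\sqrt v)$. From (1) and (4), respectively,

$$\mathcal G(a,b,v)\ge\sqrt{v(b-a)},\qquad \mathcal G(a,b,v+u)\le\mathcal G(a,b,v)+\sqrt{u(b-a)}.\tag{5}$$

We need (4) at points $m$ that depend on $A$. Fix $v\ge 0$. Let $\mathcal S_\epsilon$ be the set of laws $\nu$ of pairs $(w,\Delta)$ with $w\sim\mathcal N(0,vI)$, $|\Delta|\le2$ and $\|\mathbb E_\nu\Delta\Delta^\top\|_F\le\epsilon$.

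**Lemma A.1.** *(i) If $\epsilon=\epsilon_d\to0$, the positive part of*
$$\sup_{|m|\le1}\ \sup_{\nu\in\mathcal S_\epsilon}\mathbb E_\nu\big[R_m(\Delta)+w\cdot\Delta-\sqrt d\,\mathcal G(|m|^2,|m|^2+|\Delta|^2,v)\big]$$
*has expectation $o(\sqrt d)$.*

*(ii) Fix $0\le a<b\le1$ and an integer $r$. W.h.p., for every $m$ with $|m|^2=a$ and every subspace $U$ of dimension at most $r$,*
$$\mathbb E_w\max_{\Delta\perp U,\ |\Delta|^2=b-a}\big[R_m(\Delta)+w\cdot\Delta\big]\ge(\mathcal G(a,b,v)-o(1))\sqrt d.$$

*Proof.* By the regularity bounds and (4), we may assume that $A$ is a polynomial.

*Uniformity in $m$.* Let $\nu\in\mathcal S_\epsilon$, and let $\Delta'$ be an independent copy of $\Delta$. For $k\ge2$,
$$\|\mathbb E_\nu\Delta^{\otimes k}\|_F^2=\mathbb E(\Delta\cdot\Delta')^k\le4^{k-2}\epsilon^2.$$
Thus $\mathbb E_\nu R_m(\Delta)$ is $C\epsilon$-Lipschitz in $\Gamma$, as is any supremum of such terms plus deterministic constants.

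Take a $\gamma$-net of points $m$, of size at most $(3/\gamma)^d$. By Gaussian concentration, the largest deviation of these suprema from their means over the net has expectation at most $C\epsilon\sqrt{d\log(3/\gamma)}$. The regularity bounds and the continuity of $\mathcal G$ extend this off the net, with error $C\gamma\sqrt d$. It therefore suffices to estimate expectations at a fixed $m$.

*(i)* Projecting $\Delta$ onto $m^\perp$ moves it by at most $\sqrt\epsilon$ in $L^2(\nu)$, which costs $o(\sqrt d)$. Then bound the integrand by its maximum over $\Delta\perp m$ with $|\Delta|\le2$. This maximum has expectation $o(\sqrt d)$, by (4), concentration and a finite net of radii.

*(ii)* It suffices to construct $\epsilon_d\to0$ and an $A$-dependent law $\nu$ with three properties: it is supported on $|\Delta|^2=b-a$, it belongs to $\mathcal S_{\epsilon_d}$ w.h.p., and its expected value is at least $(\mathcal G-o(1))\sqrt d$. Uniformity then provides such a law at every $m$. Moving $\Delta$ to the nearest point of the same length in $U^\perp$ displaces it by at most $2\sqrt{r\epsilon_d}$ in $L^2(\nu)$, and the claim follows.

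Rescale to the unit sphere of $m^\perp$, a space of dimension $n\ge d-1$. Write the remainder as $H(x)=\langle\Gamma,\Psi(x)\rangle$ for a standard Gaussian vector $\Gamma$. Its kernel $\varphi$ satisfies $|\varphi(r)|\le Cr^2$.

Fix $\tau>0$ and put $\lambda=\tau\sqrt n$. Let $\mu_{\Gamma,w}$ have density $e^{\lambda(H(x)+w\cdot x)}/\mathcal Z(\Gamma,w)$ with respect to the uniform probability measure. For $s\in(0,1)$, let $\Gamma'=s\Gamma+\sqrt{1-s^2}\,\Gamma''$, where $\Gamma''$ is an independent copy of $\Gamma$. Let $w'$ be an independent copy of $w$. Sample $u\sim\mu_{\Gamma,w}$ and $u'\sim\mu_{\Gamma',w'}$.

We first show that $u\cdot u'\to0$ in probability when $s$ is small. Since $\log\mathcal Z$ is convex, Prékopa's theorem shows that the law of $\Gamma$ given $u$ has a log-concave density with respect to the Gaussian. Gaussian integration by parts gives
$$\mathbb E[H(x)\mid u]=\lambda\big(\varphi(x\cdot u)-\mathbb E[\varphi(x\cdot\bar u)\mid u]\big),$$
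where $\bar u$ is a second sample from $\mu_{\Gamma,w}$. The conditional law of $\bar u$ is invariant under rotations fixing $u$. Hence this mean is at most $C\lambda((x\cdot u)^2+1/n)$ in absolute value.

Let $\mathcal Z_\alpha$ be the partition function restricted to $\alpha\le|x\cdot u|\le2\alpha$. For disorder independent of $u$, rotation invariance and Jensen's inequality give
$$\mathbb E\log\mathcal Z_\alpha\le\mathbb E\log\mathcal Z-n\alpha^2/2+\log2.$$
Hargé (2004) proves that if $Y$ has a log-concave density with respect to the law of a standard Gaussian $Y_0$, then $\mathbb E\phi(Y-\mathbb EY)\le\mathbb E\phi(Y_0)$ for convex $\phi$. Apply this after removing the conditional mean above. We obtain
$$\mathbb E[\log\mathcal Z_\alpha(\Gamma',w')\mid u]\le\mathbb E\log\mathcal Z-(1/2-Cs\tau^2)n\alpha^2+O(1).$$
By the Brascamp–Lieb inequality, $\operatorname{Var}(\log\mathcal Z_\alpha\mid u)$ and $\operatorname{Var}\log\mathcal Z$ are $O(n)$. So for $s<1/(4C\tau^2)$ and each fixed $\alpha$, the ratio $\mathcal Z_\alpha/\mathcal Z$ at $(\Gamma',w')$ tends to zero in probability. Summing over dyadic $\alpha$ proves that $u\cdot u'\to0$.

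Next put $M(\Gamma)=\mathbb E_w\int xx^\top d\mu_{\Gamma,w}$. Its Hermite expansion gives
$$\mathbb E(u\cdot u')^2=\mathbb E\langle M(\Gamma),M(\Gamma')\rangle=\sum_ka_ks^k,\qquad a_k\ge0,\quad\sum_k a_k\le1.$$
The $a_k$ do not depend on $s$, so each $a_k$ tends to zero. Now take any fixed $s<1$, and let $\nu$ be the law of $(w',u')$ given $\Gamma$. Its second-moment matrix $\mathbb E[M(\Gamma')\mid\Gamma]$ has expected squared Frobenius norm $\sum a_ks^{2k}\to0$.

The expected value of $\nu$ is $\mathbb E[s\langle\Gamma',\Psi(u')\rangle+w'\cdot u']$. The mean energy under a Gibbs measure is at least $\lambda^{-1}\log\mathcal Z$. Restrict the integral defining $\mathcal Z$ to a cap of radius $1/\tau$ around the maximizer. For large $\tau$, this shows that the value is within $C(1-s+\tau^{-1}\log\tau)\sqrt n$ of the expected maximum. Let $s\to1$ and $\tau\to\infty$ sufficiently slowly with $d$, and apply (4). ∎

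For a random vector $Z$ and a σ-field $\mathcal K$, let $D(Z\mid\mathcal K)$ be the expected relative entropy of the conditional law of $Z$ with respect to $\mathcal N(0,I)$.

**Lemma A.2.** *If $D(Z\mid\mathcal K)<\infty$, there is a standard Gaussian $Z'$, independent of $\mathcal K$, with*
$$\sigma(\mathcal K,Z'_{\le t})=\sigma(\mathcal K,Z_{\le t})\ \text{ for all }t,\qquad\mathbb E|Z-Z'|^2\le2D(Z\mid\mathcal K).$$
*If $|\hat x|\le1$ and $\zeta$ is an independent standard Gaussian, adjoining $\hat x+\zeta/\sqrt s$ to $\mathcal K$ increases $D$ by at most $s/2$.*

*Proof.* Map $Z_t$ to a standard Gaussian by the quantile transform of its law given $(\mathcal K,Z_{<t})$. This map is almost surely invertible. Sum the one-dimensional inequality $W_2^2\le2\,\mathrm{KL}$ of Talagrand (1996) using the chain rule. The increase in $D$ is a conditional mutual information, which the Gaussian channel bounds by $s/2$. ∎

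### A.2 Proof of Theorem 4.1(a)

By a union bound, it suffices to bound $(A+g)(\hat x)$ for $A=c\pi$, for each $c\in\Omega$ with $|c|\le\omega_*$. By the regularity bounds, we may truncate $A$ and $g$ at a large fixed degree. Neither truncation nor a decrease in $|c|$ increases (3).

Let $\mathcal I$ contain $\pi$, the discarded terms of $g$, the observation noise and the policy's randomness. Count $\hat x$ as the last query.

Apply Gram–Schmidt to the features $\Phi(x_t)$ of $g$. This gives orthonormal vectors $e_t$ and innovations $Z_t=\langle\Gamma,e_t\rangle$. For a redundant query, use $e_t=0$ and a fresh Gaussian $Z_t$. Then $Z$ is standard Gaussian and independent of $\mathcal I$, and $e_t$ is determined by $(\mathcal I,Z_{<t})$. Writing $e_t(x)=\langle e_t,\Phi(x)\rangle$, we have

$$g(\hat x)=\sum_tZ_te_t(\hat x),\qquad\sum_te_t(\hat x)^2\le\xi_0(1),\qquad\|\nabla^ke_t(x)\|_F\le C(1+|x|)^C.$$

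Suppose that the event $\{(A+g)(\hat x)>(V+\varepsilon)\sqrt d\}$ has probability at least $p>0$ along a subsequence. **From now on, we condition on this event.** Then $D(Z\mid\mathcal I)\le\log(1/p)$. The regularity bounds and Lemma A.1(i) remain valid, because the density of the conditioned law is at most $1/p$. Fix small $\iota,\delta>0$.

**Step 1: only the linear part of each observation matters.** Let $y=\hat x+\zeta/\sqrt{\iota d}$, with $\zeta$ an independent standard Gaussian. Apply Lemma A.2 given $(\mathcal I,y)$ to obtain $Z'$, and set $\mathcal F_t=\sigma(\mathcal I,y,Z'_{\le t})$. Replacing $Z$ by $Z'$ in the expansion of $g(\hat x)$ changes its expectation by at most $C\sqrt{\iota d}+O(1)$.

Define the $\mathcal F_{t-1}$-measurable quantities
$$h_t=\nabla e_t(y)\,\mathbf 1\{|y|\le1+2/\sqrt\iota\},\qquad Q_t=\sum_{i\le t}h_ih_i^\top.$$
They satisfy

$$Q_T\preceq C_\iota I,\qquad\mathbb E|h_t-\nabla e_t(\hat x)|^2\le C_\iota/d.\tag{6}$$

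The first bound is Bessel's inequality. For the second, condition on $(\mathcal I,Z)$. The Gaussian Poincaré inequality bounds the total variance of $\nabla e_t(y)$ by $(\iota d)^{-1}\mathbb E\|\nabla^2e_t(y)\|_F^2$. By the heat equation its bias is at most $C_\iota/\sqrt d$, since the Laplacian of $\nabla e_t$ has norm at most $\sqrt d\,\|\nabla^3e_t\|_F$. The indicator vanishes with exponentially small probability.

Let $r_t(x)=e_t(x)-h_t\cdot x$ and $n=\sqrt T$. Take a second observation $y'=\hat x+\zeta'/\sqrt n$. Let $\tilde r_t$ be the polynomial whose convolution with $\mathcal N(0,I/n)$ is $r_t$. The Hermite expansion gives
$$\mathbb E_{\zeta'}\tilde r_t(y')=r_t(\hat x),\qquad\mathbb E_{\zeta'}\tilde r_t(y')^2=\sum_{k\ge0}\frac{\|\nabla^kr_t(\hat x)\|_F^2}{k!\,n^k}.$$

Apply Lemma A.2 to $Z'$ given $(\mathcal I,y,y')$. This gives $Z''$ with $\mathbb E|Z'-Z''|^2\le n$. Since $\tilde r_t(y')$ is determined by $(\mathcal I,y,y',Z''_{<t})$, we have $\mathbb E Z''_t\tilde r_t(y')=0$. By Cauchy–Schwarz and (6), treating $k=0$, $k=1$ and $k\ge2$ separately,
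$$\Big(\mathbb E\sum_tZ'_tr_t(\hat x)\Big)^2=\Big(\mathbb E\sum_t(Z'_t-Z''_t)\tilde r_t(y')\Big)^2\le C_\iota n\Big(1+\frac T{nd}+\frac T{n^2}\Big)=o(d).$$
Consequently

$$\mathbb Eg(\hat x)\le\mathbb E\sum_tZ'_t\,h_t\cdot\hat x+C\sqrt{\iota d}+o(\sqrt d).\tag{7}$$

**Step 2: replace the observations by boundedly many isotropic vectors.** Choose $\kappa=\kappa_d$ with $1+T/d\ll\kappa\ll d$. Let
$$J_t=\min\{j\ge0:\operatorname{tr}(Q_t-j\delta I)_+\le\kappa\}\quad(t\ge1),\qquad J_0=-1.$$
This integer sequence is predictable and non-decreasing, and $J_t+1\le K:=\lceil C_\iota/\delta\rceil+1$.

Starting from $P_0=\Sigma_0=0$, define the predictable matrices
$$D_t=\big((J_t+1)\delta I+P_{t-1}-Q_t\big)_-,\qquad P_t=P_{t-1}+D_t,\qquad\Sigma_t=(J_t+1)\delta I+P_t-Q_t.$$
Then $\Sigma_t\succeq0$ and $\langle D_t,\Sigma_t\rangle=0$. We claim that $\operatorname{tr}P_T=o(d)$.

For each value $j\ge0$ taken by $J$, let $t(j)$ be the last time at which it is taken. Put $N=\sum_j(Q_{t(j)}-j\delta I)_+$. Then $\|N\|_F^2\le(KC_\iota)(K\kappa)=o(d)$, and $\Sigma_t\succeq\delta I+P_t-N$ for all $t\ge1$. Pair this inequality with $D_t$ and sum over $t$. Since $\sum_t\langle D_t,P_t\rangle\ge\frac12\|P_T\|_F^2$, we obtain
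$$\delta\operatorname{tr}P_T\le\langle P_T,N\rangle-\tfrac12\|P_T\|_F^2\le\tfrac12\|N\|_F^2,$$
which proves the claim.

We now generate $(\mathcal I,y,Z')$ in another way, together with vectors $U_t$ whose law given $\mathcal F_t$ is $\mathcal N(0,\Sigma_t)$. First draw $(\mathcal I,y)$ and set $U_0=0$.

At time $t$, add to $U_{t-1}$ a fresh $w_j\sim\mathcal N(0,\delta I)$ for each $j$ with $J_{t-1}+1<j\le J_t+1$. Also add a fresh $\mathcal N(0,D_t)$ vector. Given $\mathcal F_{t-1}$, the sum has law $\mathcal N(0,\Sigma_t+h_th_t^\top)$. This is the law of $U_t+Z'_th_t$ for independent $U_t\sim\mathcal N(0,\Sigma_t)$ and $Z'_t\sim\mathcal N(0,1)$. Draw $(U_t,Z_t')$ from the conditional law of such a pair given the sum.

The joint law of $(\mathcal I,y,Z',\hat x)$ is unchanged. Let $\chi_j$ indicate that $w_j$ is used, and let $t_j$ be the time of its use. Draw the unused $w_j$, $j\le K$, at the end.

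Telescoping expresses $\sum_t Z'_th_t$ as $\sum_j\chi_jw_j-U_T$ plus a vector of mean square $\mathbb E\operatorname{tr}P_T$. Since $\hat x$ is $\mathcal F_T$-measurable, $\mathbb E\,U_T\cdot\hat x=0$. Therefore

$$\mathbb E\sum_tZ'_t\,h_t\cdot\hat x=\sum_{j=1}^K\mathbb E\,\chi_jw_j\cdot\hat x+o(\sqrt d).\tag{8}$$

**Step 3: the constraint (2).** Let $\mathcal H_{j-1}$ contain everything generated before $w_j$, and let $\mathcal H_K$ contain everything. Then $\chi_j$ is $\mathcal H_{j-1}$-measurable and $w_j$ is independent of $\mathcal H_{j-1}$.

Adjoin a third observation $\hat x+\zeta''/\sqrt s$ to each $\mathcal H_j$, and call the result $\mathcal K_j$. The standard Gaussian channel identity (see El Alaoui & Montanari, 2022) is
$$\frac{d}{ds}\mathbb E\operatorname{tr}\operatorname{Cov}(\hat x\mid\mathcal K_j)=-\mathbb E\|\operatorname{Cov}(\hat x\mid\mathcal K_j)\|_F^2.$$
Integrating it shows that some deterministic $s\in(0,\sqrt d\,]$ satisfies

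$$\sum_{j=0}^K\mathbb E\|\operatorname{Cov}(\hat x\mid\mathcal K_j)\|_F^2\le(K+1)/\sqrt d.\tag{9}$$

Fix this $s$. Let $m_j=\mathbb E[\hat x\mid\mathcal K_j]$ and $\Delta_j=m_j-m_{j-1}$, so that $m_K=\hat x$. We claim that w.h.p., for all $j$,

$$\chi_j=1\ \Longrightarrow\ j\delta\le\xi_0'(|m_{j-1}|^2)+C\delta,\tag{10}$$

where $C$ depends only on $\xi_0$. This is trivial for $j=1$. Let $j\ge2$, and work on $\{\chi_j=1\}$.

For $t\le t_j$, the quantities $e_t$ and $h_t$ are known in $\mathcal K_{j-1}$. Put $\bar h_t=\mathbb E[\nabla e_t(\hat x)\mid\mathcal K_{j-1}]$. By Jensen's inequality and (6), $\sum_{t\le t_j}|h_t-\bar h_t|^2=o(\kappa)$ in probability.

Let $x,x'$ be independent samples of $\hat x$ given $\mathcal K_{j-1}$. Write $\mathbb E'$ for expectation over them, and put $\psi=\mathbb E'\xi_0'(x\cdot x')$. For every vector $u$, Bessel's inequality gives
$$\sum_{t\le t_j}(\bar h_t\cdot u)^2\le|\mathbb E'\partial_u\Phi(x)|^2=\psi|u|^2+\mathbb E'\big[\xi_0''(x\cdot x')(u\cdot x)(u\cdot x')\big].$$
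The last term is at most $\xi_0''(1)\mathbb E'(u\cdot x)^2$, a quadratic form of bounded trace. Also,
$$h_th_t^\top\preceq(1+\delta)\bar h_t\bar h_t^\top+(1+1/\delta)(h_t-\bar h_t)(h_t-\bar h_t)^\top.$$
Hence $Q_{t_j}\preceq(1+\delta)\psi I+M$, where $M\succeq0$ and $\operatorname{tr}M\le\kappa$ w.h.p.

The definition of $t_j$ gives $\operatorname{tr}(Q_{t_j}-(j-2)\delta I)_+>\kappa$. It follows that $(j-2)\delta<(1+\delta)\psi$. By (9), $\psi-\xi_0'(|m_{j-1}|^2)\to0$ in probability. This proves (10).

**Step 4: summing the steps.** By Lemma A.2, there is a $\mathcal K_j$-measurable $w'_j\sim\mathcal N(0,\delta I)$, independent of $\mathcal K_{j-1}$, with $\mathbb E|w_j-w'_j|^2\le\delta\sqrt d$. Since $A$ is $\mathcal K_0$-measurable and $(m_j)$ is a martingale,
$$\mathbb E\Big[A(\hat x)+\sum_j\chi_jw_j\cdot\hat x\Big]=\mathbb EA(m_0)+\sum_j\mathbb E\big[R_{m_{j-1}}(\Delta_j)+\chi_jw'_j\cdot\Delta_j\big]+o(\sqrt d).$$

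Bound $A(m_0)$ using the Parisi formula and a net of radii. By (9), the law of $(\chi_jw_j',\Delta_j)$ given $\mathcal K_{j-1}$ belongs w.h.p. to $\mathcal S_\epsilon$, with $\epsilon=d^{-1/8}$ and $v=\chi_j\delta$. The exceptional events contribute $o(\sqrt d)$ by the regularity bounds. Lemma A.1(i) thus bounds the last display by $\sqrt d$ times
$$\mathbb E\Big[\mathcal G\big(0,|m_0|^2,\xi_A'(0)\big)+\sum_j\mathcal G\big(|m_{j-1}|^2,\ |m_{j-1}|^2+|\Delta_j|^2,\ \chi_j\delta\big)\Big]+o(1).$$

By (9), $|m_j|^2-|m_{j-1}|^2-|\Delta_j|^2\to0$ in probability. Up to vanishing errors, the intervals above are therefore consecutive subintervals of $[0,1]$. By (10), they violate (2) by at most $C\delta$.

Remove a total variance $C\delta$ from the earliest steps, and append a final step to reach 1. The result is a schedule. By (5) and Cauchy–Schwarz, the change costs at most $\sqrt{C\delta}$. Together with (7) and (8), this gives
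$$\mathbb E(A+g)(\hat x)\le\big(V+C\sqrt\delta+C\sqrt\iota+o(1)\big)\sqrt d,$$
with $C$ independent of $\delta$ and $\iota$. For small $\delta$ and $\iota$, this contradicts the conditioning. ∎

### A.3 Proof of Theorem 4.1(b)

Choose $c=\pm\omega_*$ so that $\{\omega=c\}$ has relative volume $d^{-o(1)}$, and consider the run with $A=c\pi$. Fix a schedule with strictly increasing $q_j$ and value at least $V-\varepsilon$. Write $s_j=v_0+\dots+v_{j-1}$ and $A^\circ(x)=A(x)-\nabla A(0)\cdot x$. All choices are made in a uniformly random coordinate frame.

**Step 1: an ideal run.** Suppose that at $m_j$ we receive $b_j=\nabla g(m_j)+\eta\zeta_j$, where the $\zeta_j$ are independent standard Gaussian vectors. Let $\Pi_j$ be the projection onto $\{m_0,\dots,m_j\}^\perp$. Define a path $\hat W$ by $\hat W(0)=0$, $\hat W(B_0)=\nabla A(0)+b_0$ and
$$\hat W(B_j)-\hat W(B_{j-1})=\Pi_j(b_j-b_{j-1})+\sqrt{B_j-B_{j-1}}\,(I-\Pi_j)\zeta_j',$$
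with fresh standard Gaussian vectors $\zeta_j'$. Fill in the path with independent Brownian bridges, skipping intervals of length zero.

Let $\Delta_j$ maximize
$$R_{m_j}(\Delta)+\big(\hat W(s_{j+1})-\hat W(s_j)\big)\cdot\Delta$$
subject to $|\Delta|^2=q_{j+1}-q_j$ and $\Delta\perp m_0,\dots,m_j,\nabla A^\circ(m_j),\hat W(s_j)$. The required part of the path is available, because $s_{j+1}\le B_j$. Set $m_{j+1}=m_j+\Delta_j$.

Let $W$ be the path built from the exact gradients at the same points, with the same auxiliary randomness. We claim that $W$ is a standard Brownian motion independent of $(A^\circ,(\zeta_j))$.

Condition on $A$, the $\zeta_i$, the earlier auxiliary randomness, and the values and gradients of $g$ at $m_0,\dots,m_{j-1}$. This determines $m_j$. The features of the conditioned values and gradients have at most one tensor factor orthogonal to these points. The features of
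$$\Pi_j\big(\nabla g(m_j)-\nabla g(m_{j-1})\big)\quad\text{and}\quad g(m_j)-g(m_{j-1})-\nabla g(m_{j-1})\cdot\Delta_{j-1}$$
have at least two such factors, so the conditioning does not affect their laws. The first is $\mathcal N(0,(B_j-B_{j-1})\Pi_j)$, which proves the claim. The second is a centered Gaussian of bounded variance.

On $[0,B_j]$, the difference $\hat W-W$ is determined by the $\zeta_i$ and $m_0,\dots,m_j$. Its norm is at most $C_k\eta\sqrt d$ except with exponentially small probability. By induction, $m_j$ and its constraint subspace depend on $W$ only through $W|_{[0,s_j]}$, and $\Delta_j$ depends on $W$ only through $W|_{[0,s_{j+1}]}$.

The orthogonality constraints give $\nabla(A+g)(m_j)\cdot\Delta_j=W(B_j)\cdot\Delta_j$. Split $W(B_j)$ at the times $s_j$ and $s_{j+1}$.

- The part before $s_j$ contributes at most $C_k\eta\sqrt d$ in absolute value.
- The part after $s_{j+1}$ is independent of $\Delta_j$, so it contributes a centered Gaussian of bounded variance.
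- The middle part, together with $R_{m_j}(\Delta_j)$, is bounded below by Lemma A.1(ii) and Gaussian concentration, up to $C_k\eta\sqrt d$.

Fix $\eta$ small. There is then $c_1>0$ such that, with probability at least $1-e^{-c_1d}$, either $\pi$ lies outside the high-probability events of Lemma A.1(ii), or

$$(A+g)(m_k)\ge(V-2\varepsilon)\sqrt d.\tag{11}$$

**Step 2: estimating gradients from noisy values of $g$.** Let $m'$ maximize $|\pi|$ within distance $\gamma$ of $m_j$. For $u$ uniform on the sphere, put
$$G(u)=\frac{g(m'+hu)-g(m'-hu)}{2h}.$$
These queries lie in $\mathcal X$ for small $\gamma$ and $h$, because $q_j<1$.

The mean of $d\,G(u)u$ is the average of $\nabla g$ over the ball of radius $h$ around $m'$ (Flaxman et al., 2005). Since $G$ is odd, the Poincaré inequality on the sphere gives $\mathbb E_uG^2\le\sup|\nabla g|^2/(d-1)$. The average $\hat b_j$ of $Md$ independent noisy samples of $d\,G(u)u$ therefore satisfies
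$$\mathbb E|\hat b_j-\nabla g(m_j)|^2\le C\Big((\gamma+h)^2+\frac{1+\sigma_\epsilon^2/h^2}{M}\Big)d=:\theta d.$$
We can make $\theta$ arbitrarily small by choosing $\gamma$, then $h$, then $M$.

Run Step 1 with $b_j=\hat b_j+\eta\zeta_j$. By the chain rule and convexity, the joint law of $(\pi,g,\text{run})$ has relative entropy at most $k\theta d/(2\eta^2)$ with respect to the ideal one. We use the inequality $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$. It shows that (11) fails with probability at most $k\theta/(2\eta^2c_1)+o(1)$, which is below $\varepsilon$ for small $\theta$.

This run does not involve $\omega$. By rotation invariance, its endpoint $m_k$ is uniform on the sphere.

**Step 3: decoding the trust.** Apply Lemma A.1(ii) to $\pi$, with $v=0$, $b=a+\gamma^2$ and $U=\operatorname{span}\nabla\pi(m_j)$. By (1), the gain is at least $\int_a^b\sqrt{\xi_\pi''}>0$. Hence $|\pi(m')|\ge c_\gamma\sqrt d$ w.h.p., for some $c_\gamma>0$.

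After making the queries at step $j$, branch over guesses $\hat g$ of $g(m')$, taken from a grid of spacing $h\sqrt d$ in $[-C\sqrt d,C\sqrt d]$. For the nearest guess, w.h.p. every observation $Y$ at a point $x=m'\pm hu$ satisfies
$$\Big|\frac{Y-\hat g}{\pi(x)}-\omega(x)\Big|\le\frac{Ch}{c_\gamma-Ch}.$$
For small $h$, rounding to $\Omega$ recovers $\omega(x)$ exactly. Then $Y-\omega(x)\pi(x)$ is a noisy value of $g$.

Thus w.h.p. one branch carries out the run of Step 2. The number of branches is bounded independently of $d$, so the total cost is $O(d)$ evaluations.

**Step 4: reaching the reliable region.** For $z\in\mathbb R^{d+2}$, let $p(z)$ be the first $d$ coordinates of $z/|z|$. This map sends the standard Gaussian law to the uniform law on $\mathcal X$.

Draw a standard Gaussian $X\in\mathbb R^{d+2}$, conditioned on its first $d$ coordinates pointing along $m_k$. Since $m_k$ is uniform, $X$ is unconditionally standard Gaussian. Fix $r<1$ close to 1, and evaluate $f$ at
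$$p\big(rX+\sqrt{1-r^2}\,X_i\big),\qquad i=1,\dots,d,$$
where the $X_i$ are independent standard Gaussians. W.h.p. all these points lie within $3\sqrt{1-r^2}$ of $m_k$.

Let $S=p^{-1}\{\omega=c\}$. Let $E$ be the set of values of $X$ from which one trial hits $S$ with probability at most $d^{-1/2}$. The reverse hypercontractive inequality of Borell (1982) gives the first inequality in
$$\big(\mathbb P(X\in E)\,\mathbb P(X\in S)\big)^{1/(1-r)}\le\mathbb P\big(X\in E,\ rX+\sqrt{1-r^2}X_1\in S\big)\le d^{-1/2}.$$
Since $\mathbb P(X\in S)\ge d^{-o(1)}$, we obtain $\mathbb P(X\in E)\to0$. So w.h.p. some trial has $\omega=c$.

At that point $f=A+g$, which is within $\varepsilon\sqrt d$ of its value at $m_k$ if $r$ is close enough to 1. All observation errors are $O(\sqrt{\log d})$ w.h.p. The point with the largest observation therefore has value at least $(V-4\varepsilon)\sqrt d$, with probability at least $1-\varepsilon-o(1)$. Rescaling $\varepsilon$ completes the proof. ∎

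### A.4 Proof of Theorem 4.2

**Lemma A.3.** *Let $\xi=\xi_A+\xi_0$. Fix a schedule, an index $i$, and a positive non-increasing function $\ell$ on $[q_i,1]$. Suppose that for each $j\ge i$ and $q\in[q_j,q_{j+1}]$, either $\ell(q)=\ell(q_j)$ or $\xi_A''(q)\ell(q_j)\ell(q)\le1$. Then*
$$\sum_{j\ge i}\mathcal G(q_j,q_{j+1},v_j)\le\frac12\Big\{\xi'(q_i)\ell(q_i)+\int_{q_i}^1\Big(\xi''\ell+\frac1\ell\Big)\Big\}.$$

*Proof.* On step $j$, use the constant $L=\ell(q_j)$ in (1). By hypothesis,
$$\big(\xi_A''L+1/L\big)-\big(\xi_A''\ell+1/\ell\big)=(L-\ell)\big(\xi_A''-1/(L\ell)\big)\le0.$$
Summation by parts and (2) give $\sum_{j\ge i}v_j\ell(q_j)\le\xi'(q_i)\ell(q_i)+\int_{q_i}^1\xi_0''\ell$. Add the two bounds. ∎

*Proof of Theorem 4.2.* Let $u(q)=\int_0^q\ell_*^{-2}$. Since $\xi'(q)/q$ is non-increasing on $(0,q_*]$, we have $u\le\xi'$, with equality on $[q_*,1]$. For positive non-increasing $L$, integration by parts gives
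$$\frac12\Big\{\xi'(0)L(0)+\int_0^1\Big(\xi''L+\frac1L\Big)\Big\}\ge\frac12\int_0^1\Big(\frac L{\ell_*^2}+\frac1L\Big)\ge\mathrm{ALG}.$$
Equality holds throughout exactly when $L=\ell_*$. The Parisi infimum is attained at a concave $L$, so $\mathrm{ALG}<\mathrm{OPT}$.

For $\rho=0$, take a fine uniform partition with $v_0=0$ and $v_j=u(q_j)-u(q_{j-1})$. By (5), $V(0)\ge\int_0^1\sqrt{u'}=\mathrm{ALG}$. Conversely, Lemma A.3 with $i=0$ and $\ell=\ell_*$ gives $V(\rho)\le\mathrm{ALG}$ whenever $\rho^2\le\sqrt{\xi''(q_*)/\xi''(1)}$.

The function $V(\rho)$ is non-decreasing. Indeed, a policy can simulate a less correlated expert by mixing $\pi$ with an independent copy, and Theorem 4.1 applies to both problems.

Put $\rho_c=\sup\{\rho:V(\rho)=\mathrm{ALG}\}$. The one-step schedule gives $V(\rho)\ge\rho\,\mathrm{OPT}$, so $\rho_c\le\mathrm{ALG}/\mathrm{OPT}$.

Finally, take $q_1=1-\delta$, $v_0=\rho^2\xi'(0)$ and $v_1=(1-\rho^2)\xi'(1-\delta)$. By (5) and the Lipschitz property of $\mathcal G$,
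$$V(\rho)\ge\rho\,\mathrm{OPT}-C\delta+\sqrt{\delta(1-\rho^2)\xi'(1-\delta)}.$$
For $\rho<1$ and small $\delta$, this exceeds $\rho\,\mathrm{OPT}$. ∎

### A.5 Proof of Theorem 4.3

Here $q_*=1/\beta$, and $\ell_*$ is strictly convex on $(1/\beta,1)$. The first assertions follow by substitution.

For the limit, change variables to $t=\beta q$ and multiply all values by $e^{\beta/2}$. Formulas (1)–(3) keep their form on $[0,\beta]$, with $\xi'=\xi''=e^t$ and $\xi_A=\rho^2\xi$. The value ALG becomes $2e^{\beta/2}-\sqrt e$.

For $\eta>0$ and $0<M<b$, we have

$$\sqrt{\big(1-(1+M)e^{-M}\big)\log(b/M)}\ \le\ \frac{\mathcal G(0,b,0)}{\rho\,e^{b/2}}\ \le\ \sqrt{(1+\eta)\log(1+b/\eta)}.\tag{12}$$

For the upper bound, take $L(t)=c(\eta+b-t)$ and optimize over $c$. For the lower bound, let $L$ be admissible and put $c=L(b-M)/M$. Concavity gives $L(b-x)\ge cx$ for $x\le M$ and $L(b-x)\le cx$ for $x\ge M$. Use the first inequality in $\int\xi_A''L$ and the second in $\int1/L$, and apply the arithmetic–geometric mean inequality.

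Now let $\rho=z/\sqrt{\log\beta}$, with $z$ fixed.

**The case $z>\sqrt e$.** Take one step from 0 to $\beta-1$, with $v=0$. On $[\beta-1,\beta]$, use a fine partition as in Appendix A.4, with
$$u(t)=(1-\rho^2)e^\beta(t-\beta+1)\le(1-\rho^2)e^t.$$
By (12) and (5), the value is at least $(z/\sqrt e+1-o(1))e^{\beta/2}$ as $\beta\to\infty$. For large $\beta$, this exceeds ALG.

**The case $z<\sqrt e$.** Choose $\eta$ so that $3\varepsilon:=\sqrt e-z\sqrt{1+\eta}>0$. Choose $D$ so large that $\varepsilon e^{D/2}\ge\sqrt e$ and $(2+\sqrt x)e^{-x/2}\le\varepsilon$ for all $x\ge D$. Let $\beta$ be large enough that $\rho^2e^{D/2}\le1$.

Given a schedule $(t_j,v_j)$, let $[a,b]$ be its last step of length greater than $D$. If there is no such step, put $b=0$.

Lemma A.3 applies to the steps after $b$, with $\ell(t)=e^{-\max\{t,b+1\}/2}$. It bounds their total by

$$2e^{\beta/2}-\sqrt e\,e^{b/2}.\tag{13}$$

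For $b+1\le\beta$, this is a direct computation. For $b+1>\beta$, compute the integral up to $b+1$ and use $\frac12(e^t\ell+1/\ell)\ge e^{t/2}$ on $[\beta,b+1]$. If $b=0$, then (13) equals ALG and we are done.

Otherwise, (5) bounds the steps up to $b$ by
$$\sum_j\mathcal G(t_j,t_{j+1},0)+\sum_j\sqrt{v_j(t_{j+1}-t_j)}.$$
Restricting one function $L$ to each subinterval shows that the first sum is at most $\mathcal G(0,b,0)$. By (12), this is at most $(\sqrt e-2\varepsilon)e^{b/2}$ for large $\beta$, uniformly in $b\le\beta$.

For the second sum, (2) gives $v_0+\dots+v_j\le e^{t_j}$. Each term is at most $\frac12\big(v_je^{-t_j/2}+(t_{j+1}-t_j)e^{t_j/2}\big)$. Summation by parts then bounds the terms before $a$ by $2e^{a/2}$. The term for $[a,b]$ is at most $e^{a/2}\sqrt{b-a}$. By the choice of $D$, the second sum is at most $\varepsilon e^{b/2}$.

Adding (13), the schedule has value at most $2e^{\beta/2}-\varepsilon e^{b/2}\le2e^{\beta/2}-\sqrt e$. Thus $V(\rho)=\mathrm{ALG}$ for large $\beta$.

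The two cases give $\rho_c\sqrt{\log\beta}\to\sqrt e$. ∎
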